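# Learning how to forget with growing expert ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Anyone forecasting a non-stationary series must decide how much each past observation should count. Growing expert ensembles hedge this decision by keeping a model for every window of recent data, but their guarantees compare with only one window at a time. Gradual discounting can beat every window by a constant amount per round.

We determine the cost of competing with all ways of forgetting at once, that is, with every weighting of the data that decreases with age. For weighted averages of an arbitrary bounded sequence under square loss, the minimax regret over $n$ rounds is $\Theta(n^{1/4})$, with no logarithmic factor. Generic methods for mixing experts give about $\sqrt n$. For black-box learners whose forecasts depend on the weights with smoothness $s\in[1,2]$, we find the minimax tracking regret up to constants. Its exponent is $\max\{1/4,\,1/(4s-1)\}$, so there is a phase transition at $s=5/4$. We also give a fast forecaster with exponent $1/4$ for mixtures of stable experts.

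## 1 Introduction

Economic, climatic and biological time series change character as we watch them, which makes old data a less reliable guide than new data. To fit a model to such a series, we must decide how quickly to discount the past. Rolling windows, exponential smoothing and power-law weights are three answers among infinitely many. The right one depends on how the system is changing, which is what we do not know.

Jacobs, Shalizi and Clauset [13] (see also [21]) proposed to avoid the choice. Their growing ensemble holds models trained on nested stretches of recent data, and combines them with a regret guarantee that assumes nothing about the series. They meant it to cope with gradual change as well as abrupt breaks. Their guarantee, however, compares with one expert at a time, and each expert forgets abruptly. It also treats the experts as unrelated, although neighboring experts share nearly all their training data.

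We ask what it costs to forecast as well as the best rule for forgetting, of any shape, chosen in hindsight. There are three results.

1. For weighted averages of the series, the minimax regret is $\Theta(n^{1/4})$ (Theorem 1).
2. For general stable learners, possibly nonlinear in the weights, we give matching upper and lower bounds, including the logarithms. The best rule may itself change over time (Theorem 2).
3. For mixtures of stable experts, the exponent $1/4$ is attained in time $\tilde O(n^{5/4})$ per round (Theorem 3).

### 1.1 Prediction with weighted data

Let $\Delta$ be the set of probability vectors on the lags $1,\dots,n$. For $v\in\Delta$, let $F_t(v)$ be the forecast of a model fitted with weight $v_k$ on the observation $k$ steps back. Lags reaching before the start refer to a default observation, $y_t=0$ for $t\le0$. As in [13], the fitting procedure is a black box controlled by the environment.

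**Game theoretic setup**

**Players** Forecaster, Environment

**For** $t=1,\dots,n$:

1. Environment reveals $F_t:\Delta\to\mathbb R$.
2. Forecaster announces $\hat y_t\in[-1,1]$.
3. Environment reveals $y_t\in[-1,1]$.
4. Forecaster loses $(\hat y_t-y_t)^2$.

A *forgetting curve* is a vector $w\in\Delta$ with $w_1\ge\dots\ge w_n$. Write $\hat L$ for the forecaster's total loss. The tracking regret is

$$R_{n,m}=\hat L-\min\sum_{t=1}^n\big(F_t(w(t))-y_t\big)^2,$$

where the minimum is over sequences of forgetting curves $w(1),\dots,w(n)$ that change at most $m$ times. The *minimax* regret for a family of environments is the smallest worst-case regret of any forecaster. Our forecasters are deterministic. Our lower bounds also hold for randomized forecasters, in expectation.

**The exponentially weighted average forecaster** Take countably many experts $e$, with forecasts in $[-1,1]$, and a prior $\pi$. At each round, this forecaster averages the experts with weights proportional to $\pi(e)\exp(-\eta\cdot\text{past loss of }e)$. We always take $\eta=1/8$, for which the square loss is exp-concave on $[-1,1]$.

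### 1.2 Related results

We use two standard regret bounds. Norms without a subscript are Euclidean.

**Theorem (Cesa-Bianchi & Lugosi [7], Section 3.3)** *For every expert $e$, with total loss $L_e$, the exponentially weighted average forecaster satisfies*

$$\hat L\le L_e+8\ln(1/\pi(e)).\tag{1}$$

**Theorem (Vovk; Azoury & Warmuth [2]; as in [7], Theorem 11.8)** *Given $z_1,\dots,z_n\in[-1,1]^M$, define a linear map $Q$ on $\mathbb R^n$ by*

$$(Qb)_t=z_t^\top\Big(I+\sum_{r\le t}z_rz_r^\top\Big)^{-1}\sum_{r<t}b_rz_r.$$

*For all $b\in\mathbb R^n$ and $\theta\in\mathbb R^M$,*

$$\|b-Qb\|^2\le\sum_t(b_t-\theta^\top z_t)^2+\|\theta\|^2+\|b\|_\infty^2M\ln(1+n).\tag{2}$$

## 2 Widening the Ensemble

Let $u_k\in\Delta$ be uniform on the lags $1,\dots,k$. When a growing ensemble adds an expert every round, its expert of age $k$ forecasts $F_t(u_k)$. The forgetting curves are exactly the mixtures of these windows:

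$$w=\sum_kp_ku_k,\qquad p_k=k(w_k-w_{k+1}),\qquad w_{n+1}=0.\tag{3}$$

Mixtures can be much better than single windows. Take $F_t(w)=\sum_kw_ky_{t-k}$ and $y_t=\cos(\pi t/3)$. The long-run loss per round is $\frac12|1-\sum_kw_ke^{-ik\pi/3}|^2$. This is at least $43/98$ for every window, but only $3/8$ for $(u_1+u_6)/2$.

For general models, we need the forecast to respond moderately to changes in the weights.

**Definition** Let $1\le s\le2$ and $K\ge1$. A learner is *$s$-stable*, with constant $K$, if $|F_t|\le K$ and, for every $t$ and $v\in\Delta$, there is a vector $g$ such that for all $v'\in\Delta$,

$$|F_t(v')-F_t(v)|\le K\|v'-v\|_1,\qquad |F_t(v')-F_t(v)-\langle g,v'-v\rangle|\le K\|v'-v\|_1^s.$$

For $s=1$ the second condition adds nothing. This is the weighted form of uniform stability, which holds for norm-regularized linear models with convex Lipschitz losses [5].

Weighted averages are 2-stable. So is weighted ridge regression with covariates in the unit ball, including ridge autoregression:

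$$F_t(v)=x_t^\top\Big(\lambda I+\sum_kv_kx_{t-k}x_{t-k}^\top\Big)^{-1}\sum_kv_ky_{t-k}x_{t-k}.$$

The inverse has norm at most $1/\lambda$, so differentiating twice gives a constant $K$ that depends only on $\lambda$.

Earlier work approaches our question from three directions. Tracking algorithms [11, 12, 13, 16] compete with sequences of individual experts. Wang, Goude and Yao [22] aggregate a finite pool of forgetting factors. Competing with all mixtures of $n$ arbitrary experts costs $\sqrt n$, up to logarithms [10], so any improvement must use the nesting of the training sets.

A second literature chooses weights for past data under stochastic assumptions. It derives optimal weights for particular models of structural change [17], or risk bounds for weighted fits [6, 15]. It does not determine the regret on individual sequences.

The third is online nonparametric regression [9, 19]. Combining it with Birgé's approximation of decreasing densities [4] gives exponent $1/3$, the exponent of online isotonic regression [14]. Our upper bound at $s=1$ is therefore within reach of known tools. The convex hull of a Lipschitz curve in Hilbert space has entropy $O(\varepsilon^{-2/3})$ [3], which suggests the exponent $1/4$ when $F_t$ is linear. That estimate does not cover nonlinear learners. Nor does it settle the case of weighted averages, where the regressors are the past outcomes and cannot be chosen freely. Aggarwal [1] obtains sharp rates for infinite memory in a different model, with exogenous inputs and separate bounds on each coefficient.

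Our proofs borrow Maurey's random sparsification [18], Birgé's geometric partition [4], and the randomized telescoping sums of Rhee and Glynn [20]. To our knowledge, the sharp rates below are new.

## 3 Constructing the Forecasters

We use the following parameters:

- $\Lambda=\ln(en)$, roughly the number of time scales;
- $L=\lfloor n/(m+1)\rfloor$, the average time between switches;
- $M$, the resolution at which a forgetting curve is learned.

Throughout, $n$ exceeds an absolute constant. The positive constants $c$ and $C$ may change from line to line, and depend at most on $K$.

### 3.1 Comparing with a random expert

**Lemma 1** *Run the exponentially weighted average forecaster on real-valued experts, clipped to $[-1,1]$. Fix the realized play, and let $E$ be a random expert whose law may depend on the whole play. If the unclipped forecast of $E$ at round $t$ has mean $\mu_t$ and variance $\sigma_t^2$, then*

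$$\hat L\le\sum_t(\mu_t-y_t)^2+\sum_t\sigma_t^2+8\,\mathbb E\ln(1/\pi(E)).$$

**Proof** Clipping cannot increase the loss. Now average (1) over $E$. ∎

We call $\mathbb E\ln(1/\pi(E))$ the *code length* of $E$. Define

$$H(N,D)=N\ln(1+D/N)+D\ln(1+N/D).$$

This function is symmetric and satisfies

$$H(a,b)\le a\big(1+\ln(1+b/a)\big).\tag{4}$$

It is also increasing and concave in $D$, and vanishes at $D=0$, so it is subadditive in $D$.

**Lemma 2** *For $N>0$, there is a prior on $\{0,1,\dots\}^D$ under which every random vector with expected sum at most $N$ has code length at most $H(N,D)$.*

**Proof** Give the vector $(c_i)$ probability $\prod_i(1-q)q^{c_i}$, where $q=N/(N+D)$. ∎

**Lemma 3** *For each of finitely many indices $j$, suppose we have a number $N_j>0$ and a list of at most $D_j$ sequences $x_{j,i}\in\mathbb R^n$, whose $t$th entries are available before we forecast $y_t$. There is a forecaster such that, for all probability vectors $\theta_j$,*

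$$\hat L\le\Big\|y-\sum_{j,i}\theta_{j,i}x_{j,i}\Big\|^2+\sum_j\Big(\frac1{N_j}\sum_i\theta_{j,i}\|x_{j,i}\|^2+8H(N_j,D_j)\Big).$$

**Proof** For each array of nonnegative integers $(c_{j,i})$, create the expert $\sum_{j,i}c_{j,i}x_{j,i}/N_j$. Use the product of the priors from Lemma 2. Apply Lemma 1 with independent Poisson counts $c_{j,i}$ of means $N_j\theta_{j,i}$. ∎

### 3.2 Regret bounds for weighted averages

**Theorem 1** *Let $F_t(w)=\sum_kw_ky_{t-k}$. Over all sequences $y\in[-1,1]^n$, the minimax value of $R_{n,0}$ lies between $cn^{1/4}$ and $Cn^{1/4}$.*

The lower bound is proved in Appendix A.1. The upper bound rests on a dichotomy. If the errors of a curve are autocorrelated, a simple forecaster beats that curve outright. If they are not, the windows that the curve uses must be unusually easy to approximate.

**Preliminaries** Let $T$ be the shift on $\mathbb R^n$, so that $(Tz)_t=z_{t-1}$ and $(Tz)_1=0$. Fix a curve $w=\sum_kp_ku_k$, and put

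$$A_k=\frac{T+\dots+T^k}{k},\qquad W=\sum_lw_lT^l,\qquad e=(I-W)y.$$

These operators commute. The curve has loss $\|e\|^2\le4n$.

For $z\in\mathbb R^n$, extend $z$ by zeros in both directions. Let $g_z(i)$ be the $\ell^2(\mathbb Z)$ distance between this sequence and its translate by $i$. Then $g_z$ obeys the triangle inequality, and for $i,a,b\ge0$,

$$g_z(i)^2=2\langle z,z-T^iz\rangle,\qquad\|T^az-T^bz\|\le g_z(|a-b|).$$

**Lemma 4** *For every $z$, we have $\sum_kp_k\max_{i\le k}g_z(i)^2\le12\langle z,(I-W)z\rangle$.*

**Proof** For $0\le i\le k$, average the inequality $g_z(i)^2\le2g_z(l)^2+2g_z(|l-i|)^2$ over $l=1,\dots,k$. Each value of $|l-i|$ occurs at most twice, so

$$g_z(i)^2\le\frac6k\sum_{l\le k}g_z(l)^2.$$

Finally,

$$\sum_k\frac{p_k}k\sum_{l\le k}g_z(l)^2=\sum_lw_lg_z(l)^2=2\langle z,(I-W)z\rangle.\qquad∎$$

**Proof of the upper bound** We build two forecasters, neither depending on $w$, and combine them by (1) at a cost of $8\ln2$.

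*Correlated errors.* The first forecaster is that of Lemma 3, with the single list $\{\pm3T^ly:1\le l\le n\}$ and $N=\sqrt n$. Against every filter $\sum_{l\ge1}a_lT^l$ with $\sum_l|a_l|\le3$, its regret is at most

$$G=9\sqrt n+8H(\sqrt n,2n)=O(\sqrt n\,\Lambda).$$

Let $\rho=2\sqrt{G/n}$, and suppose $|\langle e,T^ie\rangle|>\rho n$ for some $i\ge1$. Set $\lambda=\langle e,T^ie\rangle/(4n)\in[-1,1]$. The filter $W+\lambda T^i(I-W)$ is of the form just described, and its loss is

$$\|e-\lambda T^ie\|^2\le\|e\|^2-\frac{\langle e,T^ie\rangle^2}{4n}\le\|e\|^2-G.$$

In this case the first forecaster does at least as well as $w$.

*Uncorrelated errors.* We may therefore assume $|\langle e,T^ie\rangle|\le\rho n$ for all $i\ge1$. Extending $e$ by zeros gives

$$\|A_he\|^2\le h^{-2}\sum_{a,b=1}^h\langle e,T^{|a-b|}e\rangle\le4n/h+\rho n.$$

For $h=2^a$, let $z=A_hy$ and $\Gamma_{k,a}=\max_{i\le k}g_z(i)$. We have $\|z\|\le\sqrt n$ and $(I-W)z=A_he$. Lemma 4 and the Cauchy–Schwarz inequality give

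$$\sum_kp_k\Gamma_{k,a}^2\le Cn\big(2^{-a/2}+\rho^{1/2}\big).\tag{5}$$

*Rounding the windows.* Let $J=\lfloor\log_2n\rfloor$ and $0\le j\le J$. For $k$ in the octave $[2^i,2^{i+1})$, obtain $r_j(k)$ by setting the lowest $b$ binary digits of $k$ to zero, where

$$b=\begin{cases}0&i\le j,\\ \min\{i,\ i-j+\lceil2\log_2(i-j)\rceil\}&i>j.\end{cases}$$

The map $r_j$ is nondecreasing, and $r_J$ is the identity. An octave $i>j$ contributes at most $1+2^j/(i-j)^2$ values to its range. Hence $r_j$ takes at most $4\cdot2^j+J$ values.

Clear the digits one at a time, starting with the lowest. A step goes from $k'+h$ to $k'$, where $h=2^a$ divides $k'$ and $2^i\le k'<k$. We have

$$A_{k'+h}-A_{k'}=\frac h{k'+h}\big(T^{k'}A_h-A_{k'}\big),$$

and $A_{k'}$ is the average of $T^{lh}A_h$ over $0\le l<k'/h$. The step therefore changes the forecast sequence by at most $2^{a-i}\Gamma_{k,a}$ in norm. By Minkowski's inequality and (5),

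$$\Big(\sum_{2^i\le k<2^{i+1}}p_k\|A_ky-A_{r_j(k)}y\|^2\Big)^{1/2}\le C\sqrt n\sum_{a<b}2^{a-i}\big(2^{-a/4}+\rho^{1/4}\big)\le C\sqrt n\,2^{b-i}\big(2^{-b/4}+\rho^{1/4}\big).$$

Only octaves with $x=i-j\ge1$ contribute. For these, $b\ge x$ and $2^{b-i}\le2x^22^{-j}$. Since $J^5\rho^{1/2}$ is bounded,

$$\sum_kp_k\|A_ky-A_{r_j(k)}y\|^2\le Cn4^{-j}\sum_{x=1}^Jx^4\big(2^{-x/2}+\rho^{1/2}\big)\le Cn4^{-j}.\tag{6}$$

*The second forecaster.* Let list $j$ consist of the sequences $A_{r_j(k)}y-A_{r_{j-1}(k)}y$, one for each distinct pair $(r_j(k),r_{j-1}(k))$. Here $A_{r_{-1}(k)}$ means $0$. Both maps are nondecreasing, so the list has at most $D_j=8\cdot2^j+2J$ members.

Let $\theta_j$ be the distribution that $p$ induces on list $j$. By telescoping, $\sum_{j,i}\theta_{j,i}x_{j,i}=Wy$. Moreover, $\sum_i\theta_{j,i}\|x_{j,i}\|^2\le Cn4^{-j}$. This follows from (6) for $j\ge1$, and is immediate for $j=0$.

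Choose $M=2^{j_*}\in[n^{1/4},2n^{1/4})$, and apply Lemma 3 with

$$N_j=M\,8^{j_*-j}\quad(j\le j_*),\qquad N_j=M\,2^{j_*-j}\quad(j>j_*).$$

Write $x=|j-j_*|$. The variance term for list $j$ is at most

$$Cn4^{-j}/N_j=CnM^{-3}2^{-x}\le CM2^{-x}.$$

By subadditivity and (4),

$$H(N_j,D_j)\le H(N_j,8\cdot2^j)+H(N_j,2J)\le CM(1+x)2^{-x}+C\Lambda^2.$$

Summing over $j$ bounds the regret by $C(M+\Lambda^3)\le Cn^{1/4}$. ∎

The same proof applies to series in the unit ball of any Hilbert space, with projection in place of clipping. The constant does not depend on the dimension.

### 3.3 Tracking regret bounds for stable learners

**Theorem 2** *Let $1\le s\le2$ and $L\ge\Lambda^2$, and put*

$$r=\max\Big\{(L\Lambda^2)^{1/4},\ (L\Lambda^{2s})^{1/(4s-1)}\Big\}.$$

*Over all $s$-stable learners with constant $K$ and all outcome sequences, the minimax value of $R_{n,m}$ lies between $c(m+1)r$ and $C(m+1)r$.*

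Without switches, the rate is $n^{1/3}(\ln n)^{2/3}$ at $s=1$. Its exponent falls until $s=5/4$. For every fixed $s>5/4$ the rate is $n^{1/4}(\ln n)^{1/2}$, which is already necessary for affine learners. The lower bound is proved in Appendix A.2.

**Preliminaries** Let $\varepsilon_j=\Lambda2^{-j}$. Partition the lags according to the value of $\lfloor(\ln k)/\varepsilon_j\rfloor$, and call this partition $\mathcal P_j$. The partitions are nested, and $\mathcal P_j$ has at most $2^j$ cells.

In this section, $J$ is the first index with $\varepsilon_J\le1/n$. Then $\varepsilon_J>1/(2n)$, and the cells of $\mathcal P_J$ are single lags.

**Lemma 5** *Let $j\le J$ and $\varepsilon_j\le1/4$. There is a prior $\pi_j$ on a countable subset of $\Delta$ with the following property. For each curve $w$ there is a random $V_j\in\Delta$, of code length at most $C2^j$, such that $\|V_j-w\|_1\le8\varepsilon_j$ and, for every $s$-stable $F$,*

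$$\mathbb E\big(F(V_j)-F(w)\big)^2\le C\beta_j,\qquad\beta_j=\Lambda^22^{-3j}+\Lambda^{2s}2^{(2-4s)j}.$$

**Proof** We place a coarse staircase beneath $w$ and then sample the remaining mass.

Let $w^{(l)}$ replace $w$ by its minimum on each cell of $\mathcal P_l$. Then $w^{(l)}_k\ge w_{\lfloor ke^{\varepsilon_l}\rfloor}$, where entries beyond $n$ are zero. For the window $w=u_h$, the right side has total mass at least

$$\frac{(h+1)e^{-\varepsilon_l}-1}{h}\ge1-2\varepsilon_l.$$

The right side is linear in $w$. So by (3), $w^{(l)}$ has mass at least $1-2\varepsilon_l$ for every curve.

Round the entries of $w^{(j)}$ down to the set $\{0\}\cup\{e^{-i\varepsilon_j}:0\le i\le2^{j+1}\}$. This removes mass at most $\varepsilon_j+ne^{-2\Lambda}\le2\varepsilon_j$. Scale the result down to a vector $v$ of mass exactly $1-4\varepsilon_j$. The vector $v$ is determined by a nonincreasing sequence of at most $2^j$ terms from a set of $2^{j+1}+2$ values. There are thus at most $2^{3\cdot2^j+1}$ possibilities for $v$.

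Now write

$$w-v=(w^{(j)}-v)+\sum_{l=j+1}^J\big(w^{(l)}-w^{(l-1)}\big).$$

For $j\le l\le J$, the term of level $l$ is nonnegative, is constant on the cells of $\mathcal P_l$, and has mass at most $4\varepsilon_l$. Hence $w-v=4\varepsilon_j\,\mathbb EU$, where $U$ is the uniform distribution on a random cell, drawn from level $l$ with probability at most $2^{j-l}$. Take independent copies of $U$, and set

$$V_j=v+\frac{4\varepsilon_j}{2^j}\sum_{i=1}^{2^j}U_i.$$

Then $V_j\in\Delta$ and $\|V_j-w\|_1\le8\varepsilon_j$.

To describe $V_j$, we give $v$ and the number of draws of each cell. Level $l$ has at most $2^l$ cells and receives at most $2^{2j-l}$ draws in expectation. Use a uniform prior for $v$ and Lemma 2 at each level. By (4), the code length is at most

$$C2^j+\sum_{l\ge j}H(2^{2j-l},2^l)\le C2^j.$$

Changing one $U_i$ moves $V_j$ by at most $\delta=8\Lambda4^{-j}$ in $\ell_1$. The Efron–Stein inequality gives $\operatorname{Var}F(V_j)\le2^jK^2\delta^2$.

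For the bias, pass from $w$ to $V_j$ by replacing $\mathbb EU$ with $U_i$, one index at a time. All intermediate points lie in $\Delta$. Each increment has conditional mean zero, so the linear term in the definition of stability has zero expectation. Thus $|\mathbb EF(V_j)-F(w)|\le2^jK\delta^s$. Adding the variance and the squared bias finishes the proof. ∎

The two terms of $\beta_j$ decay at the same rate when $s=5/4$. This is the source of the transition.

**Proof of the upper bound** We have $\Lambda\le r\le(n\Lambda^2)^{1/3}$. Choose $M=2^{j_*}\in[4r,8r)$, so that $\varepsilon_{j_*}\le1/4$ and $j_*<J$.

The bias of $F_t(V_{j_*})$ would enter the loss to first order, so we cancel it with a random correction. Let $q$ be the distribution on $j_*<j\le J$ with $q_j\propto2^{-3(j-j_*)/2}$. An expert is a quadruple $(j,V,V',V'')$. It has prior $q_j\,\pi_{j_*}(V)\,\pi_j(V')\,\pi_{j-1}(V'')$, and it forecasts

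$$F_t(V)+\frac{F_t(V')-F_t(V'')}{q_j}.$$

Given a curve $w$, draw $j$ from $q$. Then draw $V,V',V''$ independently, with the laws of $V_{j_*},V_j,V_{j-1}$. This random expert has three properties.

- Its mean forecast telescopes to $\mathbb EF_t(V_J)$, which is within $8K/n$ of $F_t(w)$.
- Since $\beta_{j+1}\le\beta_j/4$, its variance is at most $C\beta_{j_*}+C\sum_j\beta_{j-1}/q_j\le C\beta_{j_*}$.
- Its code length is at most $CM+\sum_jq_j\big(C2^j+\ln(1/q_j)\big)\le CM$.

Now run exponential weights over sequences of these experts. The prior chooses $m$ switching times uniformly, and then an independent expert for each segment. A comparator with fewer switches can be padded with dummy ones. Draw the random expert above on each segment of the comparator. Lemma 1 gives

$$R_{n,m}\le C+Cn\beta_{j_*}+C(m+1)M+8m\Lambda.$$

The choice of $M$ ensures $L\beta_{j_*}\le2M$ and $\Lambda\le M$. Since $n\le2(m+1)L$, the right side is at most $C(m+1)r$. ∎

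### 3.4 A fast forecaster for mixtures of experts

The preceding forecasters sum over too many experts to be practical. When the benchmark is the best mixture of the ensemble's own forecasts, we can avoid this.

**Theorem 3** *Suppose the expert of age $k$ forecasts $f_{k,t}\in[-1,1]$, with $|f_{k,t}-f_{k',t}|\le K|\ln k-\ln k'|$. There is a forecaster using $O(n^{5/4}\Lambda^{1/2})$ arithmetic operations per round such that, for every $p\in\Delta$,*

$$\hat L\le\Big\|y-\sum_kp_kf_k\Big\|^2+Cn^{1/4}\Lambda^{3/2}.$$

*No forecaster can guarantee regret below $cn^{1/4}\Lambda^{1/2}$ in this setting.*

**Preliminaries** Take $M=2^j$ between $(n\Lambda^2)^{1/4}$ and twice that. Choose one representative expert in each cell of $\mathcal P_j$. Let $z_t$ list their forecasts, and let $Q$ be the map in (2).

Let $x_k$ be the difference between $f_k$ and the forecast sequence of its representative, so that $\|x_k\|_\infty\le K\Lambda/M$. Put $d_k=(I-Q)x_k$. The entry $d_{k,t}$ is available before we forecast $y_t$. By (2) with $\theta=0$,

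$$\|d_k\|\le B:=\sqrt{2n}\,K\Lambda/M\le CM.$$

**Construction of the forecaster** Set $\eta=1/(8B)$ and $\omega_{k,1}=1/n$. For $t=1,\dots,n$:

1. Compute $\tilde y_t=(Qy)_t+\sum_k\omega_{k,t}d_{k,t}$, and clip it to $[-1,1]$ to obtain $\hat y_t$.
2. Observe $y_t$ and set $g_t=2(\hat y_t-y_t)$.
3. Set $\omega_{k,t+1}=\omega_{k,t}(1-\eta g_td_{k,t})$, the multiplicative update of [8].

Maintaining the inverse matrix in $Q$ and the vectors $\sum_{r<t}x_{k,r}z_r$ takes $O(nM)$ operations per round.

**Proof** Let $h=Qy+\sum_kp_kd_k$. By linearity, $y-h=(I-Q)(y-\sum_kp_kx_k)$. Apply (2), with $\theta$ equal to the masses that $p$ gives to the cells. This yields

$$\|y-h\|^2\le\Big\|y-\sum_kp_kf_k\Big\|^2+CM\Lambda.$$

Since $|g_t|\le4$, we have $|\eta g_td_{k,t}|\le1/2$. For $|x|\le1/2$, we have $\ln(1-x)\ge-x-x^2$. So for every $k$,

$$-\ln n-\eta\sum_tg_td_{k,t}-16\eta^2B^2\le\ln\omega_{k,n+1}\le\sum_l\omega_{l,n+1}-1=-\eta\sum_tg_t\sum_l\omega_{l,t}d_{l,t}.$$

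Averaging over $k$ with weights $p_k$ gives $\sum_tg_t(\tilde y_t-h_t)\le8B\ln n+2B$.

Clipping ensures $g_t(\tilde y_t-\hat y_t)\ge0$. By convexity of the loss,

$$\hat L-\|y-h\|^2\le\sum_tg_t(\hat y_t-h_t)\le CM\Lambda.$$

This proves the upper bound. The lower bound is the affine case of Appendix A.2. ∎

### 3.5 Corollary: Setting $M$

**Corollary** *A single forecaster, knowing only $n$, attains the upper bound of Theorem 2 for all $s$, $K$ and admissible $m$.*

**Proof** The construction depends on these quantities only through $m$ and $j_*$. Average the priors over their at most $nJ$ values. By (1), this costs $8\ln(nJ)\le C\Lambda\le Cr$. ∎

## 4 Conclusion

Because their training sets are nested, temporally specialized experts are much easier to combine than arbitrary experts. For weighted averages, the price of not knowing how to forget is of order exactly $n^{1/4}$, with no assumption on the series beyond boundedness. The same exponent holds for every learner of smoothness at least $5/4$, including ridge autoregression in any dimension. Below that threshold, the worst-case exponent rises continuously to $1/3$.

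## 5 Future work

The forecasters of Theorems 1 and 2 are not computationally efficient, and Theorem 3 covers only mixtures of forecasts. We do not know whether the exponent $1/4$ can be reached in polynomial time for nonlinear learners such as weighted ridge regression.

Theorem 2 describes the hardest learner of each smoothness, and Theorem 1 shows that a particular learner can be easier. Finding the exact rate for other standard models, and under logarithmic loss, remains open.

## Appendix A

### Proving the lower bounds

Each environment below is random and ignores the forecaster. A lower bound on the expected regret therefore gives a fixed play with at least that regret.

### A.1 Weighted averages

We generate the series from one forgetting curve, and show that a nearby curve fits it better in hindsight.

**Preliminaries** Let $n'=\lfloor n/2\rfloor$ and $M=\lceil n^{1/4}\rceil$. The index $i$ ranges over $M<i\le2M$. For $\sigma\in[-1,1]^M$, define the curve

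$$w^\sigma=\frac12u_n+\frac1{4M}\sum_i\big[(1+\sigma_i)u_{2i}+(1-\sigma_i)u_{2i-1}\big].$$

Its filter is $W^\sigma=W^0+\sum_i\sigma_i\Phi_i$, where

$$\Phi_i=\frac{A_{2i}-A_{2i-1}}{4M}=\frac{T^{2i}-A_{2i-1}}{8Mi}.$$

Work in $\mathbb R^{n'}$. Only lags below $n'$ matter there, so the coefficients of $W^0$ sum to at most $3/4$.

For $t\le n'$, draw $y_t\in\{-1,1\}$ with conditional mean $(W^0y)_t$. The errors $\xi=y-W^0y$ are martingale differences. They are bounded by 2 and have conditional variances in $[7/16,1]$. Also $y=\Psi\xi$, where $\Psi=\sum_{l\ge0}(W^0)^l$ is a filter whose nonnegative coefficients sum to at most 4.

**Proof** Put $S_i=\langle\xi,\Phi_iy\rangle$, let $\sigma_i$ be its sign, and let $\Phi=\sum_i\sigma_i\Phi_i$. The comparator is $w^{\lambda\sigma}$, for a constant $\lambda\in(0,1]$ chosen below. After round $n'$, let each outcome equal the comparator's forecast, so that the comparator loses nothing more.

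Any forecaster has expected loss at least $\mathbb E\|\xi\|^2$, while the comparator loses $\|\xi-\lambda\Phi y\|^2$. Hence

$$\mathbb ER_{n,0}\ge2\lambda\sum_i\mathbb E|S_i|-\lambda^2\,\mathbb E\|\Phi y\|^2.\tag{7}$$

*The linear term.* The coefficients of $A_k\Psi$ have Euclidean norm at most $4/\sqrt k$, so $\mathbb E(A_ky)_t^2\le16/k$. For $t>4M$ we have $|y_{t-2i}|=1$. For large $n$ it follows that

$$\mathbb E\big(y_{t-2i}-(A_{2i-1}y)_t\big)^2\ge1/4.$$

The sum $S_i$ is a martingale, so $\mathbb ES_i^2\ge cn/M^4\ge c$. Its increments are at most $1/(2M^2)$ in size, so Azuma's inequality gives $\mathbb ES_i^4\le C$. By Hölder's inequality,

$$\mathbb E|S_i|\ge(\mathbb ES_i^2)^{3/2}/(\mathbb ES_i^4)^{1/2}\ge c.$$

*The quadratic term.* Whatever the signs, $\Phi=\sum_{a\le4M}\phi_aT^a$ with $|\phi_a|\le1/(4M^2)$. Thus $\sum_a\phi_a^2\le1/(4M^3)$, and

$$\|\Phi y\|^2\le16\|\Phi\xi\|^2\le16\sum_{a,b}\phi_a\phi_b\langle\xi,T^{|a-b|}\xi\rangle\le\frac4{M^3}\Big(\|\xi\|^2+2\sum_{l=1}^{4M}|\langle\xi,T^l\xi\rangle|\Big).$$

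For $l\ge1$, the sum $\langle\xi,T^l\xi\rangle$ is a martingale with second moment at most $n$. Therefore

$$\mathbb E\|\Phi y\|^2\le4(n+8M\sqrt n)/M^3\le CM.$$

Now (7) reads $\mathbb ER_{n,0}\ge(2c\lambda-C\lambda^2)M$. A small constant $\lambda$ completes the proof of Theorem 1. ∎

### A.2 Stable learners

**Preliminaries** Let the outcomes be independent fair signs, independent of the $F_t$. Every forecaster then has expected loss at least 1 per round. The *gain* of a curve on a set of rounds is

$$\sum_t\big(2y_tF_t(w)-F_t(w)^2\big).$$

It suffices to construct $L$ rounds on which the best curve has expected gain at least $cr$. We then repeat the construction $m+1$ times, and set $F_t=0$ on any remaining rounds. Both constructions below have $K=1$.

Take an integer $M$ with $\Lambda\le M\le2(n\Lambda^2)^{1/3}$. Put $\varepsilon=\Lambda/(16M)$ and $\gamma=\varepsilon/(2M)=\Lambda/(32M^2)$. Define

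$$k_1=\lceil\sqrt n\rceil,\qquad h_i=\lceil\varepsilon k_i\rceil,\qquad k_{i+1}=k_i+2h_i.$$

For large $n$ we have $\varepsilon k_1\ge1$, so $k_{M+1}\le k_1e^{4\varepsilon M}\le n$.

Let $a_i\in\mathbb R^n$ equal a positive constant on $(k_i,k_i+h_i]$, its negative on $(k_i+h_i,k_{i+1}]$, and zero elsewhere. Choose the constant so that $\langle a_i,u_{k_i+h_i}\rangle=\varepsilon/2$. This constant is at most 1. Since the supports are disjoint,

$$\sum_i|\langle a_i,v\rangle|\le\|v\|_1\quad\text{for every }v\in\mathbb R^n.\tag{8}$$

For $\sigma\in\{-1,1\}^M$, let $w^\sigma$ be the average of $M$ windows. The $i$th window is $u_{k_i}$ if $\sigma_i=-1$, and $u_{k_i+h_i}$ otherwise. The vector $a_i$ is orthogonal to $u_k$ unless $k_i<k<k_{i+1}$, so

$$\langle a_i,w^\sigma\rangle=\gamma(1+\sigma_i)/2.$$

**Proof for the first term of $r$** Take $M=\lceil(L\Lambda^2)^{1/4}\rceil$. Then $M\le2\sqrt L$, and $\gamma\sqrt L\in[1/128,1/32]$. With independent fair signs $\zeta_{i,t}$, set

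$$F_t(v)=\frac12\sum_i\zeta_{i,t}\big(\langle a_i,v\rangle-\gamma/2\big).$$

By (8), this affine function is bounded by 1 and is $\frac12$-Lipschitz. It is therefore $s$-stable for every $s$.

We have $F_t(w^\sigma)=\frac\gamma4\sum_i\sigma_i\zeta_{i,t}$. Choose $\sigma_i$ to be the sign of $\langle y,\zeta_i\rangle$. A sum of $L$ fair signs has expected absolute value between $\sqrt{L/2}$ and $\sqrt L$. Also,

$$\Big\|\sum_i\sigma_i\zeta_i\Big\|^2\le ML+\sum_{i\ne i'}|\langle\zeta_i,\zeta_{i'}\rangle|.$$

The expected gain is thus at least

$$\frac\gamma2M\sqrt{L/2}-\frac{\gamma^2}{16}\big(ML+M^2\sqrt L\big)\ge cM.$$

The experts $f_{k,t}=F_t(u_k)$ satisfy $|f_{k,t}-f_{k',t}|\le|\ln k-\ln k'|$, and $F_t(w)=\sum_kp_kf_{k,t}$. Taking $L=n$ therefore also proves the lower bound in Theorem 3.

**Proof for the second term of $r$** We may assume that this term is the larger one. Take $M=\lceil r\rceil$ and $b=\lfloor M/8\rfloor$.

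By Hoeffding's inequality, at most a fraction $e^{-M/8}$ of the cube $\{-1,1\}^M$ has inner product above $M/2$ with a given vertex. Greedy selection thus gives vertices $\sigma^\alpha$, indexed by $\alpha\in\{-1,1\}^b$, whose pairwise inner products are at most $M/2$. Define

$$x_\alpha(v)=-\frac1M\sum_i\sigma_i^\alpha\cos\frac{\pi\langle a_i,v\rangle}\gamma,\qquad\psi_\alpha(v)=\big(4x_\alpha(v)-3\big)_+^2.$$

Then $0\le\psi_\alpha\le1$ and $\psi_\alpha(w^{\sigma^\alpha})=1$. For $\alpha\ne\alpha'$,

$$x_\alpha+x_{\alpha'}\le\|\sigma^\alpha+\sigma^{\alpha'}\|_1/M\le3/2.$$

So at most one $\psi_\alpha$ is nonzero at any point.

Split the $L$ rounds into $b$ blocks, each of length at least $\lfloor L/b\rfloor$. During block $l$, set

$$F_t=\kappa\sum_\alpha\alpha_l\psi_\alpha,\qquad\kappa=M\gamma^s/200.$$

To check stability, parametrize a segment of $\ell_1$-length $\delta$ by $[0,1]$. By (8), the derivatives along it satisfy

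$$|x_\alpha'|\le\frac{\pi\delta}{\gamma M},\qquad|x_\alpha''|\le\frac{\pi^2\delta^2}{\gamma^2M}.$$

Each $\psi_\alpha'$ is Lipschitz and vanishes wherever $\psi_\alpha$ does. So at almost every point, at most one term contributes to $F_t'$ and $F_t''$. On $[-1,1]$, the function $(4x-3)_+^2$ has first derivative at most 8 and second derivative at most 32. Therefore

$$|F_t'|\le\frac{8\pi\kappa\delta}{\gamma M}\le\delta,\qquad|F_t''|\le\frac{40\pi^2\kappa\delta^2}{\gamma^2M}.$$

The first-order Taylor remainder is then at most

$$\frac{200\kappa}M\min\{\delta/\gamma,\ \delta^2/\gamma^2\}\le\frac{200\kappa}M(\delta/\gamma)^s=\delta^s.$$

Since also $|F_t|\le\kappa\le1$, the learner is $s$-stable.

The curve $w^{\sigma^\alpha}$ forecasts $\kappa\alpha_l$ throughout block $l$. Choose $\alpha_l$ to be the sign of the sum of the outcomes in that block. The expected gain is at least

$$2\kappa b\sqrt{\lfloor L/b\rfloor/2}-L\kappa^2\ge\tfrac14\kappa\sqrt{ML}-L\kappa^2=M\big(\nu/4-\nu^2\big),$$

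where

$$\nu=\kappa\sqrt{L/M}=\frac{32^{-s}}{200}\Big(\frac rM\Big)^{(4s-1)/2}.$$

The number $\nu$ lies between a positive absolute constant and $1/6400$. The gain is therefore at least $cM$, which completes the proof of Theorem 2. ∎
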